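# A Short Convergence Proof for Iterative Total Variation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a single short proof of the convergence theorems of Bachmayr and Burger for total variation schemes of iterated Tikhonov, Levenberg-Marquardt and Landweber type. We keep their setting. The penalty is the total variation plus a squared $L^2$-norm, the operator is weakly closed and satisfies a tangential cone type condition, the starting value is close to a solution in Bregman distance, and the parameters satisfy explicit bounds. The discrepancy principle then stops each scheme after finitely many steps, and as the noise level tends to zero the stopped iterates converge weak* in $BV$, along subsequences, to solutions.

The proof rests on one inequality for the affine minorants of the penalty, which is common to the three schemes. At the exact solution it gives finite termination. At a point slightly beyond the exact solution it gives the bound on the total variation.

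AMS Subject classification: 65J22, 65J20, 65K10, 47J06

## 1 Introduction

Iterative regularization by Bregman distances was introduced for total variation restoration and linear inverse problems in [OBG$^+$05]. Bachmayr and Burger [BB09] extended it to nonlinear equations in three ways, which differ in how much of the problem is linearized. Their main results, Theorems 6, 9 and 11 of [BB09], establish local weak* convergence in $BV$ of the three schemes under the discrepancy principle.

The proofs in [BB09] have two stages. The first shows, separately for each scheme, that the Bregman distance to the solution decreases and that a weighted sum of squared residuals is bounded. For the Levenberg-Marquardt-type method this requires a two-sided bound on the linearized residual, obtained from a resolvent estimate. A bounded Bregman distance does not control the total variation, so a second stage is needed. There the final subgradient is expanded into its increments, and each of them is estimated against the sum of residuals.

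The same expansion appears in the treatment of the iterated Tikhonov method by Bleyer and Leitão [BL20]. Subsequent work has covered general uniformly convex penalties in Banach spaces, for Landweber iteration [BH12; JW13], iterated Tikhonov regularization [JZ14], the Levenberg-Marquardt method [JY16], and inexact Newton methods in a unified framework [MPR23]. Under different hypotheses, [JW13] and [JZ14] obtain the stronger conclusion of convergence in norm and in Bregman distance, which we do not address. Their proofs also contain both stages (cf. [JW13, (3.14)] and [JZ14, (4.7)–(4.9)]), together with a convergence analysis for exact data and a stability argument.

In this paper we show that the theorems of [BB09] need only one stage. Instead of the Bregman distance we follow the affine minorant $\ell_k$ of the penalty $J$ that touches it at the $k$-th iterate. Unlike the Bregman distance, it is finite on all of $L^2$. For all three schemes, $\ell_k(v)$ increases whenever $v$ fits the linearized equation sufficiently well. This is the case for the solution $\bar x$, and hence also for $\bar x+t(\bar x-u)$, where $u$ is the stopped iterate and $t>0$ is a small constant. Thus the last minorant is bounded below at this point, and bounded above by $J(\bar x)$ at $\bar x$. Being affine, it is bounded above at $u$, and this bounds $J(u)$.

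Several ingredients are known. The first step of Lemma 2 is the three-point identity of [CT93]. Treating proximal, Gauss-Newton and gradient steps together is customary in model-based optimization (cf. [OFB17; DDM18]). The estimate of the linearized residual at $\bar x$ goes back to [HNS95; Han97]. The localization of the iterated Tikhonov steps and the final compactness argument are those of [BB09]. Perturbing the comparison point is familiar from Fejér monotonicity with respect to sets with interior points (cf. [BC17, Chapter 5]), and an interior point is used in [BH12] to bound subgradients. Our contribution is the extrapolated comparison point, which need not lie in the domain of the operator or of the penalty, and the resulting reduction of all three theorems to one inequality. We are not aware of an earlier use of this device for these schemes.

## 2 Iteration Schemes

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $H$ a real Hilbert space, and $F\colon\mathcal D(F)\subset L^2(\Omega)\to H$ a differentiable operator on a closed convex set. We seek a solution of $F(x)=\bar y$ from data $y^\delta$ with $\|y^\delta-\bar y\|\le\delta$, where $\delta>0$. The norms of $L^2(\Omega)$ and $H$ are both written $\|\cdot\|$. The penalty is

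$$J(x)=\frac12\|x\|^2+|x|_{BV(\Omega)}+\chi_{\mathcal D(F)}(x), \tag{1}$$

where $\chi_{\mathcal D(F)}$ is zero on $\mathcal D(F)$ and $+\infty$ elsewhere. As in [BB09], the weight of the quadratic term is normalized to one.

Each scheme starts from a pair $x_0$, $\xi_0\in\partial J(x_0)$ and generates pairs $x_k$, $\xi_k\in\partial J(x_k)$. For $v\in L^2(\Omega)$ we set

$$\ell_k(v)=J(x_k)+\langle\xi_k,v-x_k\rangle,\qquad D_k(v)=J(v)-\ell_k(v).$$

Thus $D_k(v)$ is the Bregman distance $D_{\xi_k}(v,x_k)$. By the sum rule (cf. [ET99]), $\xi_k-x_k$ is a subgradient of the last two terms in (1), so that

$$D_k(v)\ge\frac12\|v-x_k\|^2 . \tag{2}$$

### 2.1 The Three Methods

Given $\alpha_k>0$, a step has the form

$$x_{k+1}\in\operatorname*{arg\,min}_{x\in\mathcal D(F)}\big\{G_k(x)+\alpha_kD_k(x)\big\},\qquad \xi_{k+1}=\xi_k-\alpha_k^{-1}G_k'(x_{k+1}). \tag{3}$$

The iterated variational (or iterated Tikhonov) method, the Levenberg-Marquardt-type method and the Landweber-type method of [BB09] correspond, in this order, to

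$$G_k(x)=\tfrac12\|F(x)-y^\delta\|^2, \tag{T}$$

$$G_k(x)=\tfrac12\|F(x_k)+F'(x_k)(x-x_k)-y^\delta\|^2, \tag{LM}$$

$$G_k(x)=\langle F(x_k)-y^\delta,\,F'(x_k)(x-x_k)\rangle. \tag{L}$$

If the minimizer for (T) is not unique, any one may be taken.

Let $z_k$ be the point at which the step evaluates $F'$, that is, $z_k=x_{k+1}$ for (T) and $z_k=x_k$ for (LM) and (L). We abbreviate

$$K_k=F'(z_k),\qquad r_k=F(z_k)-y^\delta,\qquad h_k=x_{k+1}-z_k,\qquad L_k(v)=r_k+K_k(v-z_k).$$

Note that $h_k=0$ for (T). In all three cases the update of the subgradient reads

$$\xi_{k+1}=\xi_k-\alpha_k^{-1}K_k^*w_k,\qquad w_k=r_k+\theta K_kh_k, \tag{4}$$

with $\theta=1$ for (LM) and $\theta=0$ otherwise.

### 2.2 Stopping Rule

For a constant $\tau>1$, the iteration ends at

$$k^*=\inf\{k\ge0\colon\ \|F(x_k)-y^\delta\|\le\tau\delta\}. \tag{5}$$

Conditions on $\alpha_k$ will only concern the steps $k<k^*$ that are actually performed.

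## 3 Convergence Analysis

Let $\mathcal S(\bar y)=\{x\in\mathcal D(F)\colon F(x)=\bar y\}$, and let $B_\rho(\bar x)$ denote the open ball in $L^2(\Omega)$. The following assumptions, all of which are made in [BB09], are in force throughout.

**Assumptions 1.** The operator $F$ is continuous and Fréchet differentiable on the closed convex set $\mathcal D(F)$. It is weakly sequentially closed: if $x_j\in\mathcal D(F)$, $x_j\rightharpoonup^*x$ in $BV(\Omega)$ and $F(x_j)\rightharpoonup y$, then $x\in\mathcal D(F)$ and $F(x)=y$.

**Assumptions 2.** There are $\bar x\in\mathcal S(\bar y)$ with $J(\bar x)<\infty$ and $\eta,\rho>0$ such that

$$\|F(u)-F(z)-F'(z)(u-z)\|\le\eta\,\|u-z\|\,\|F(u)-F(z)\|,\qquad u,z\in B_\rho(\bar x)\cap\mathcal D(F). \tag{6}$$

### 3.1 Basic Properties

The functional $J$ is convex and weakly lower semicontinuous on $L^2(\Omega)$. We shall use the standard compactness theorem for $BV$ (cf. [AFP00, Theorem 3.23]) in the following form. A sequence on which $J$ is bounded has a subsequence that converges to one and the same limit weakly in $L^2(\Omega)$ and weak* in $BV(\Omega)$.

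For completeness we first check that the steps can be carried out.

**Lemma 1.** *Let $\xi_k\in\partial J(x_k)$ and $\alpha_k>0$. Then the problem in* (3) *has a minimizer, which is unique for* (LM) *and* (L), *and every minimizer satisfies $\xi_{k+1}\in\partial J(x_{k+1})$.*

*Proof.* Since $G_k$ is nonnegative or continuous and affine, (2) shows that a minimizing sequence is bounded in $L^2(\Omega)$. Hence $G_k$, $D_k$ and $J=D_k+\ell_k$ are bounded along it. We pass to a subsequence converging as above. For (T) we may also assume that its images under $F$ converge weakly. The objective is lower semicontinuous along this subsequence, by weak closedness for (T) and by convexity otherwise, so the limit is a minimizer. For (LM) and (L) the objective is strictly convex.

For $v\in\operatorname{dom}J$, compare $x_{k+1}$ with $x_{k+1}+s(v-x_{k+1})$, use convexity of $J$, divide by $s$ and let $s\downarrow0$. This gives $J(v)-J(x_{k+1})\ge\langle\xi_{k+1},v-x_{k+1}\rangle$. □

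### 3.2 Monotonicity

The central estimate does not involve the nonlinearity condition, and it holds at every point of $L^2(\Omega)$.

**Lemma 2.** *For* (T) *let $\mu=1$. For* (LM) *and* (L) *let $0<\mu<1$ and*

$$\|K_k^*r_k\|^2\le(1-\mu^2)\,\alpha_k\|r_k\|^2. \tag{7}$$

*Then for all $v\in L^2(\Omega)$,*

$$2\alpha_k\big(\ell_{k+1}(v)-\ell_k(v)\big)\ge\mu^2\|r_k\|^2-\|L_k(v)\|^2 . \tag{8}$$

*Proof.* We omit the index $k$ on $\alpha,K,r,h,w$. By (4) and (2), the affine function $\ell_{k+1}-\ell_k$ has gradient $-\alpha^{-1}K^*w$, and its value at $x_{k+1}$ is $D_k(x_{k+1})\ge\frac12\|h\|^2$. Since $K(x_{k+1}-v)=r+Kh-L_k(v)$, we obtain

$$\begin{aligned}
2\alpha\big(\ell_{k+1}(v)-\ell_k(v)\big)&\ge\alpha\|h\|^2+2\langle w,r+Kh\rangle-2\langle w,L_k(v)\rangle\\
&\ge\alpha\|h\|^2+2\langle w,r+Kh\rangle-\|w\|^2-\|L_k(v)\|^2\\
&=\alpha\|h\|^2+2\langle K^*r,h\rangle+\|r\|^2+\theta\|Kh\|^2-\|L_k(v)\|^2 .
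\end{aligned}$$

The first two terms of the last line vanish for (T). In the other cases their sum is at least $-\alpha^{-1}\|K^*r\|^2\ge-(1-\mu^2)\|r\|^2$. □

Next we identify points at which the right-hand side of (8) is positive. Let

$$0<\gamma<\min\{\mu/\eta,\rho\},\qquad \tau>\frac{1+\eta\gamma}{\mu-\eta\gamma}. \tag{9}$$

Then $\tau>1$ and $\beta:=\eta\gamma+(1+\eta\gamma)/\tau<\mu$. We can therefore fix $t>0$, independent of $\delta$, with

$$\nu:=(1+t)\beta+t(1+4\eta\rho)<\mu .$$

Let

$$U=\{u\in B_\rho(\bar x)\cap\mathcal D(F)\colon\ \|F(u)-y^\delta\|\le\tau\delta\},\qquad \hat u=\bar x+t(\bar x-u).$$

Note that $\bar x\in U$, and that $\hat u=\bar x$ for $u=\bar x$.

**Lemma 3.** *If $\|z_k-\bar x\|<\gamma$ and $\|r_k\|>\tau\delta$, then $\|L_k(\hat u)\|\le\nu\|r_k\|$ for all $u\in U$.*

*Proof.* For $u\in U$, (6) and the triangle inequality give

$$\|L_k(u)\|\le\|F(u)-y^\delta\|+\eta\|u-z_k\|\big(\|F(u)-y^\delta\|+\|r_k\|\big).$$

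The right-hand side is at most $(1+4\eta\rho)\|r_k\|$. For $u=\bar x$ it is at most $\delta+\eta\gamma(\delta+\|r_k\|)\le\beta\|r_k\|$. Since $L_k$ is affine, $L_k(\hat u)=(1+t)L_k(\bar x)-tL_k(u)$, and the assertion follows. □

### 3.3 Convergence of the Three Methods

Monotonicity at $\bar x$ alone cannot bound the total variation. For instance, if $\mathcal D(F)=L^2(\Omega)$, then $D_k(0)=\frac12\|x_k\|^2$, however large $|x_k|_{BV(\Omega)}$ is. The points $\hat u$ supply the missing information.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $\mu,\gamma,\tau,\overline\alpha$ and $x_0$, $\xi_0\in\partial J(x_0)$ be independent of $\delta$, let* (9) *hold, and let $0<\alpha_k\le\overline\alpha$. Assume one of the following.*

*(a) The method is* (T), *with $\mu=1$, $\gamma<\rho/2$, $D_0(\bar x)<\gamma^2/8$ and $\delta^2/\alpha_k<3\gamma^2/4$.*

*(b) The method is* (LM) *or* (L), *with $0<\mu<1$, $D_0(\bar x)<\gamma^2/2$ and $\alpha_k$ satisfying* (7).

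*Then the iterates are well-defined, $k^*$ is finite, $x_{k^*}\in B_\rho(\bar x)$, and*

$$J(x_{k^*})\le J(\bar x)+\rho\|\xi_0\|+\Big(1+\frac1t\Big)\frac{\gamma^2}{2}. \tag{10}$$

*If $\delta_m\to0$ with stopping indices $k_m^*$, then every subsequence of $\{x_{k_m^*}\}$ has a subsequence converging weak\* in $BV(\Omega)$ to an element of $\mathcal S(\bar y)$. If $\mathcal S(\bar y)\cap\overline{B_\rho(\bar x)}=\{\bar x\}$, then $x_{k_m^*}\rightharpoonup^*\bar x$ in $BV(\Omega)$.*

*Proof.* The iterates exist by Lemma 1. Fix $\delta$, and put $n=\max\{k^*-1,0\}$ in case (a) and $n=k^*$ in case (b). So far $n$ may be infinite. In both cases $\|r_k\|>\tau\delta$ for $k<n$. In case (a), comparing $x_{k+1}$ with $\bar x$ in (3) also gives

$$D_k(x_{k+1})\le D_k(\bar x)+\frac{\delta^2-\|r_k\|^2}{2\alpha_k},\qquad k<k^*. \tag{11}$$

Let $c=(\mu^2-\nu^2)\tau^2/(2\overline\alpha)>0$. We show by induction that for all integers $0\le k\le n$,

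$$\ell_k(\hat u)\ge\ell_0(\hat u)+kc\delta^2\qquad\text{for all }u\in U. \tag{12}$$

This is trivial for $k=0$. Suppose it holds for some $k<n$. Taking $u=\bar x$ gives $D_k(\bar x)\le D_0(\bar x)$. In case (b), (2) then yields $\|z_k-\bar x\|<\gamma$. In case (a), (11) gives $D_k(x_{k+1})\le D_k(\bar x)<\gamma^2/8$. Hence both $z_k=x_{k+1}$ and $\bar x$ are at distance less than $\gamma/2$ from $x_k$, and again $\|z_k-\bar x\|<\gamma$. Lemmas 2 and 3 now give $\ell_{k+1}(\hat u)\ge\ell_k(\hat u)+c\delta^2$, which completes the induction.

For $u=\bar x$, (12) reads $0\le D_k(\bar x)\le D_0(\bar x)-kc\delta^2$. Thus $n$ and $k^*$ are finite, and $D_n(\bar x)\le D_0(\bar x)$.

From now on let $u=x_{k^*}$. If $k^*=n$, then $D_n(u)=0$ and $\|u-\bar x\|<\gamma$. Otherwise we are in case (a) with $k^*=n+1$. Then (11) gives $D_n(u)<\gamma^2/8+3\gamma^2/8$, and by (2), $\|u-\bar x\|<\gamma+\gamma/2<\rho$. In either case

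$$u\in U,\qquad D_n(u)<\gamma^2/2 .$$

Since $\hat u+tu=(1+t)\bar x$ and $\ell_n$ is an affine minorant of $J$, (12) yields

$$\begin{aligned}
t\,\ell_n(u)&=(1+t)\,\ell_n(\bar x)-\ell_n(\hat u)\\
&\le(1+t)J(\bar x)-\ell_0(\hat u)\\
&=tJ(\bar x)+D_0(\bar x)+t\langle\xi_0,u-\bar x\rangle .
\end{aligned}$$

Dividing by $t$ and adding $D_n(u)$, we arrive at (10).

Finally, the bound (10) is independent of $\delta$, and $\|F(x_{k_m^*})-\bar y\|\le(\tau+1)\delta_m\to0$. By compactness, every subsequence of $\{x_{k_m^*}\}$ has a subsequence converging weakly in $L^2(\Omega)$ and weak* in $BV(\Omega)$. The limit lies in $\overline{B_\rho(\bar x)}$, and by weak closedness it lies in $\mathcal S(\bar y)$. If $\bar x$ is the only such point, the whole sequence converges to it. □

### 3.4 The Original Parameter Choices

It remains to check that Theorem 4 contains the three theorems of [BB09] with their original constants. Each of them assumes $\alpha_k\le\overline\alpha$ and has the conclusions on termination and convergence stated above. For (LM) and (L) put $q_k=\|K_k^*r_k\|/\|r_k\|$. Then $q_k\le\|K_k\|$, and (7) means $\alpha_k\ge q_k^2/(1-\mu^2)$.

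*Iterated variational method.* Theorem 6 of [BB09] assumes $\gamma<\min\{1/\eta,\rho/2\}$, $\tau>(1+\eta\gamma)/(1-\eta\gamma)$, $D_0(\bar x)<\gamma^2/8$, and $\alpha_k\ge\underline\alpha(\delta)>0$ with $\delta^2/\underline\alpha(\delta)<3\gamma^2/4$. This is case (a).

*Levenberg-Marquardt-type method.* Theorem 9 of [BB09] assumes (9) with $0<\mu<1$, $D_0(\bar x)<\gamma^2/2$, and

$$\alpha_k\ge\frac{\|K_k\|}{1-\mu}\Big(q_k+\sqrt{q_k\big[(1-\mu)\|K_k\|+q_k\big]}\Big).$$

The right-hand side is at least $q_k^2/(1-\mu)\ge q_k^2/(1-\mu^2)$, so case (b) applies.

*Landweber-type method.* Theorem 11 of [BB09] assumes $0<\gamma<\min\{1/(2\eta),\rho\}$ and $\tau>2(1+\eta\gamma)/(1-2\eta\gamma)$, which is (9) with $\mu=\frac12$. It also assumes $D_0(\bar x)<\gamma^2/2$ and $\alpha_k\ge4\|K_k\|^2$. Since $4\|K_k\|^2\ge\frac43q_k^2$, case (b) applies. The additional uniform lower bound on $\alpha_k$ required there is not needed.

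## 4 Conclusions

Under the assumptions of [BB09], we have derived the convergence theorems for all three total variation schemes from the single inequality (8). The proof uses no lower bound on the linearized residual, no resolvent estimate, no monotonicity of the residuals and no expansion of the final subgradient. As a by-product, the Levenberg-Marquardt-type and Landweber-type methods are covered by the same condition (7), which is weaker than the two original step size conditions.

Apart from convexity, only the lower bound (2), lower semicontinuity and the compactness of sublevel sets were required of the penalty. Convergence in the $L^2$-norm or in Bregman distance is not obtained by this argument, and for such results we refer to [JW13; JZ14].
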